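# Which Time-Varying Confounders Can Panel Data Remove? An Entropy Criterion for Stationary Panels with Treatment Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual estimators for time-series cross-sectional data deal with unobserved time-varying confounders by assuming that they are additive and of low rank. This paper determines which confounders can be removed when no functional form is imposed. We study stationary panels with bounded outcomes in which a unit always has some chance of being untreated. Treatment is ignorable given the observed past and the paths of a confounder and of common shocks. Feedback, carryover and effect heterogeneity are unrestricted. For nondegenerate data, the average effect of current treatment on the treated is identified if and only if the confounder has zero entropy rate given the common shocks. When the confounder and the shocks are jointly ergodic, we find the sharp bounds, which depend on the confounder's law only through that rate. A single imputation estimator is consistent, though not uniformly, in every zero-entropy model with ergodic shocks. Without stationarity, and under strict overlap, we give a finite-horizon bias bound and the minimax rate in a class of binary-outcome panels.

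## 1. Introduction

Imputation is now a standard way to estimate causal effects from time-series cross-sectional (TSCS) data. The researcher learns from untreated observations, predicts what the treated ones would have looked like without treatment, and averages the differences. Liu, Wang and Xu (2024) organize the fixed effects, interactive fixed effects and matrix completion estimators around this idea, and they allow the treatment to switch on and off. Their framework rests on three assumptions: an additive outcome model, strict exogeneity, and a confounder that forms a low-rank matrix.

Each assumption is a concern in applications. Additivity depends on the scale of the outcome. Strict exogeneity forbids treatment to respond to past outcomes, and researchers are often asked to choose between allowing such feedback and allowing unobserved heterogeneity (Imai and Kim 2019; Bonhomme 2026). Low rank excludes confounders as simple as a cycle whose length varies by unit. Behind these concerns lies a more basic question. What property of an unobserved confounder makes it possible for a panel to remove it?

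In this paper, we answer that question for stationary panels with bounded outcomes and treatment reversal. The property is the confounder's *entropy rate* $h$, the amount of new randomness it generates per period once the common shocks are known. We assume that treatment is ignorable given the observed past, the shocks and the confounder's path, and we place no restriction on how these affect treatments and outcomes.

The paper makes three contributions. First, we show that for nondegenerate data the average treatment effect on the treated (ATT) is identified if and only if $h=0$. Fixed effects and factor structures, linear or not, have $h=0$. So do some confounders whose values in any two periods are independent. Conversely, every confounder with $h>0$ can move the ATT in either direction without changing the distribution of the data, even when the researcher knows the confounder's law.

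Second, we find the sharp bounds on the ATT when the confounder and the shocks are jointly ergodic. The bounds solve a one-period optimization problem in which the confounder appears only through $h$. Two such confounders with the same entropy rate can therefore do exactly the same damage, however much they differ in rank, smoothness or autocorrelation.

Third, we show that imputing from untreated units with similar recent histories is consistent in every zero-entropy model with ergodic shocks. For nonstationary panels with strict overlap, we bound the bias of history matching by a constant times the information the data carry about the confounder, divided by the expected number of treated periods. A blockwise version of the estimator is minimax rate optimal in a class of binary-outcome panels.

The reason for the positive results is simple. To bias a comparison between units with the same past, a confounder must change the distribution of what is observed next. In doing so it reveals information about itself, and it cannot reveal information faster than it generates it. The harder direction is to show that an ergodic confounder can spend all of its entropy on bias while leaving the law of the data exactly unchanged.

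This paper builds on work that relaxes the linear factor models of Bai (2009), Xu (2017) and Athey et al. (2021). Feng (2020), Athey and Imbens (2025), and Deaner, Hsiang and Zeleneev (2025) allow nonlinear interactions between unit and period effects. Arkhangelsky and Hirshberg (2023) and Zhang (2026) also allow selection on past outcomes, mainly in block designs. These papers give sufficient conditions for removing a permanent trait of the unit. We allow an arbitrary stationary process, do not require that it be recoverable from the data, and give a condition that is also necessary. The idea that long lags can stand in for unobserved heterogeneity goes back to Chamberlain (1982), and our estimator is a coarsened relative of the history matching of Imai, Kim and Wang (2023). Jiang, Wei and Kocaoglu (2023), Jung and Kang (2026) and Breunig (2026) bring entropy or information to bear on unmeasured confounding outside the panel setting.

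The tools come from elsewhere. Lemma 1 below is a classical entropy inequality (Pinsker 1964), and our dichotomy is a causal counterpart of Furstenberg's (1967) theorem that the processes disjoint from all independent sequences are those of zero entropy. Sharan et al. (2018) use the same chain rule to study prediction from short windows. The sharp bounds use the soft covering argument of Wyner (1975) and Han and Verdú (1993). Their closest analogue is in repeated games, where Gossner and Vieille (2002) show that the worth of an independent random source to a player depends only on its entropy.

The approach has limitations. It needs treatment reversal and does not cover staggered adoption. The necessity result allows the confounder to act with lags, so it does not rule out identification from additional exclusion restrictions. Consistency under $h=0$ cannot be uniform, and we do not provide confidence intervals. When a low-rank model is correct, estimators that use it can be much more precise.

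## 2. Counterfactual Estimation without a Functional Form

We set out the framework, then state the identification results and the estimator. All proofs are in the Supplementary Information (SI).

### 2.1 A General Framework

**Setup.** Time is indexed by the integers, and we observe $N$ units in periods $1,\dots,T$. We drop the unit index where possible. Let $D_t\in\{0,1\}$ be the treatment and $Y_t\in[0,1]$ the outcome. Let $Y_t(0)\in[0,1]$ be the outcome had treatment been withheld in period $t$, with earlier periods left as they were. Thus $Y_t=Y_t(0)$ when $D_t=0$.

The *record* $O_t$ of period $t$ contains $D_t$ and $(1-D_t)Y_t$. It may also contain the treated outcome and any covariates measured before $D_{t+1}$ is assigned. Two processes are unobserved: the common shocks $\xi=(\xi_t)$ and the unit's confounder $U=(U_t)$. All variables take values in Polish spaces. The *history* is
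$$\mathcal H_t=(\xi,O_{t-1},O_{t-2},\dots).$$
A researcher conditions on $\xi$ by comparing units within the same period.

**Assumption 1** (*Stationarity*). The process $(\xi_t,U_t,O_t,Y_t,Y_t(0))$ is strictly stationary. Given $\xi$, units are independent and identically distributed.

**Estimands.** Suppose $\pi=\Pr(D_t=1)>0$. The target is
$$ATT=\mathbb E[Y_t-Y_t(0)\mid D_t=1].$$
Without carryover, this is the usual ATT. With carryover, it is the effect of the current treatment given the realized past.

**Assumption 2** (*Latent sequential ignorability*). $Y_t(0)\perp\!\!\!\perp D_t\mid \mathcal H_t,U$.

This covers both of the usual identification regimes. When $U$ is constant, it is sequential ignorability. It also holds in the additive model of Liu, Wang and Xu, if the error process is independent of treatments, covariates, confounders and shocks and we leave treated outcomes out of the record.

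**Assumption 3** (*Treatment reversal*). $\Pr(D_t=0\mid\mathcal H_t,U)>0$ almost surely.

Write
$$p_t=\Pr(D_t=1\mid\mathcal H_t),\quad \mu_t=\mathbb E[Y_t\mid D_t=0,\mathcal H_t],\quad \sigma_t^2=\operatorname{Var}(Y_t\mid D_t=0,\mathcal H_t).$$
A researcher who matches on the history and ignores $U$ targets
$$ATT^\circ=\mathbb E[Y_t-\mu_t\mid D_t=1].$$

**The entropy rate.** Let $\operatorname{Ent}$ denote Shannon entropy and $I$ mutual information, both in natural units. Define
$$h=\sup_z\ \operatorname{Ent}(Z_1\mid \xi,Z_0,Z_{-1},\dots),\qquad Z_t=z(U_t),$$
where the supremum is over measurable maps $z$ with finitely many values. This is the Kolmogorov–Sinai entropy of $U$ relative to $\xi$.

A time-invariant confounder $U_t=\alpha$ has $h=0$, whatever its dimension. The model lets outcomes and treatments depend on $(\alpha,\xi)$ in any way. This case therefore already contains $\alpha_i+\xi_t$, $\lambda_i'f_t$, and every measurable function $g(\alpha_i,\xi_t,\xi_{t-1},\dots)$.

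### 2.2 Identification

Let $P$ be a stationary law for $\xi$ and the observed variables, with $p_t<1$ almost surely. Let $Q$ be a stationary law for $(\xi,U)$ with the same law for $\xi$. The *identified set* $\mathcal A(P,Q)$ is the set of values of the ATT over all models that satisfy Assumptions 1–3 and have these two marginals. It always contains $ATT^\circ$, which is obtained by making $U$ independent of the data given $\xi$. Granting the researcher knowledge of $\xi$ and $Q$ strengthens the negative results. Our estimator uses neither.

**Theorem 1** (*The entropy criterion*).

(a) *If $h=0$, then $Y_t(0)\perp\!\!\!\perp D_t\mid\mathcal H_t$ in every model satisfying Assumptions 1–3. Hence $\mathcal A(P,Q)=\{ATT^\circ\}$.*

(b) *If $h>0$ and the data are nondegenerate, in the sense that $p_t\sigma_t^2>0$ almost surely, then $\mathcal A(P,Q)$ contains values strictly above and strictly below $ATT^\circ$.*

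Part (a) shows that the two regimes merge in long stationary panels with reversal. Ignorability given fixed effects or factors implies sequential ignorability given the observed past and the common shocks.

To describe the whole identified set, we replace the confounding process by a variable that acts in one period only. Let $V$ be any finitely valued random variable defined jointly with $(\mathcal H_1,O_1)$, and put
$$ATT(V)=\frac1\pi\Big\{\mathbb E[D_1Y_1]-\mathbb E\big[D_1\,\mathbb E[Y_1\mid D_1=0,\mathcal H_1,V]\big]\Big\}.$$
Let $i_V(\mathcal H_1)$ be the mutual information between $V$ and $O_1$ under their conditional law given $\mathcal H_1$. Let $\mathcal I$ be the $\sigma$-field of shift-invariant events of $(\xi,O)$, which records the unit's long-run type. Call $V$ *$h$-admissible* if, almost surely,
$$\Pr(D_1=0\mid\mathcal H_1,V)>0\qquad\text{and}\qquad \mathbb E[i_V(\mathcal H_1)\mid\mathcal I]\le h .$$

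**Theorem 2** (*Sharp bounds*). *Suppose $Q$ is ergodic, with entropy rate $h\in[0,\infty]$. Then $\mathcal A(P,Q)$ is an interval whose endpoints are the infimum and the supremum of $ATT(V)$ over $h$-admissible $V$. In particular, the endpoints depend on $Q$ only through $h$.*

**Remark 1: Fixed effects in Theorem 2.** The law $P$ of the data need not be ergodic. Adding a time-invariant component to $U$ does not change the identified set (Lemma 4). Ergodicity therefore restricts only the shocks and the time-varying part of the confounder.

**Remark 2: Other estimands.** Theorem 1(a) identifies the whole distribution of $Y_t(0)$ among the treated, so it does not depend on the outcome's scale. It also identifies the effect in the $s$th period of a treatment spell, because that event is determined by $D_t$ and $\mathcal H_t$. The proof shows that the law of $O_t$ given $(\mathcal H_t,U)$ does not depend on $U$. Hence any finite-horizon g-formula for cumulative effects (Robins 1986) that is valid given $U$ keeps its value when $U$ is dropped.

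**Remark 3: Additional restrictions.** Some latent processes with positive entropy can be handled under Markov, exclusion and completeness conditions (Hu and Shum 2012). Theorem 1(b) shows that some restriction on how the confounder acts is then indispensable. Knowing its law is not enough.

### 2.3 Estimation Strategy

Fix nested finite partitions of the record space that generate its Borel sets, and let the $k$th partition have $A_k$ cells. For a given $k$, estimation has four steps.

**Step 1.** For each $(i,t)$ with $t>k$, note which cells of the $k$th partition contain $O_{i,t-k},\dots,O_{i,t-1}$. Call this the coarsened history.

**Step 2.** For each such observation that is treated, let $\hat Y_{it}(0)$ be the mean period-$t$ outcome of the untreated units with the same coarsened history. Use zero if there are none.

**Step 3.** Compute $\hat\delta_{it}=Y_{it}-\hat Y_{it}(0)$.

**Step 4.** Let $\widehat{ATT}$ be the average of these $\hat\delta_{it}$.

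**Theorem 3** (*Universal consistency*). *Suppose Assumptions 1–3 hold and $\xi$ is ergodic. If $k\to\infty$, $T-k\to\infty$ and $kA_k^k/N\to0$, then $\widehat{ATT}\overset{p}{\to}ATT^\circ$. In particular, $\widehat{ATT}$ is consistent for the ATT whenever $h=0$.*

Such a $k$ can be chosen from $N$ and $T$ alone whenever both grow, at any relative rate.

The next result allows trends and short panels. We treat $\xi$ as fixed, drop stationarity, and start the process in period 1, so that $\mathcal H_t=(O_1,\dots,O_{t-1})$. Both $ATT$ and $ATT^\circ$ now pool the treated observations of periods $1,\dots,T$.

**Theorem 4** (*Finite panels without stationarity*).

(a) *If Assumption 2 holds and $p_t\le1-\eta$ for all $t$ and some $\eta>0$, then*
$$|ATT-ATT^\circ|\le\frac{3}{2\eta}\cdot\frac{I(U;O_1,\dots,O_T)}{\sum_{t=1}^T\Pr(D_t=1)} .$$

(b) *Let $\mathcal C_b$ be the class of models with i.i.d. units, binary outcomes and $O_t=(D_t,Y_t)$ in which*

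- *$U$ is discrete and $\operatorname{Ent}(U)\le b$;*
- *$\Pr(D_t=0\mid\mathcal H_t,U)\ge1/4$ for all $t$;*
- *$Y_t(0)\perp\!\!\!\perp D_t\mid U,O_s,\dots,O_{t-1}$ for all $1\le s<t$.*

*Let $\tau=T^{-1}\sum_t\mathbb E[D_t(Y_t-Y_t(0))]$, the ATT times the treated share. For $N\ge16$ and $1\le b\le\min(T,\log N)$,*
$$\inf_{\hat\tau}\ \sup_{\mathcal C_b}\ \mathbb E|\hat\tau-\tau|\ \asymp\ \frac{b}{\min(T,\log N)},$$
*with absolute constants. Matching on histories within blocks of periods attains this rate.*

The last condition in the definition of $\mathcal C_b$ holds, for example, when treatment responds only to $U$, the previous record and independent noise. The $\log N$ term shows that dispensing with all functional form has a real price, whatever estimator is used.

## 3. Diagnostics

Theorem 1(b) limits what any diagnostic can achieve under Assumptions 1–3. Every nondegenerate distribution of the data, including one that passes all placebo, pretrend and carryover tests, is compatible both with no bias and with bias from any given positive-entropy confounder. The rate $h$ is therefore a sensitivity parameter. The following bounds show how much it matters.

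**Corollary 1** (*Bias is of the order of the entropy rate*). *If $p_t\le1-\eta$ almost surely for some $\eta>0$, every element of $\mathcal A(P,Q)$ is within $3h/(2\eta\pi)$ of $ATT^\circ$. If $Q$ is ergodic, each endpoint of $\mathcal A(P,Q)$ is at distance at least*
$$\min(2h,\tfrac14)\ \mathbb E[\sigma_t^2\mid D_t=1]$$
*from $ATT^\circ$.*

To explain away a nonzero $ATT^\circ$, a confounder must therefore generate at least $2\eta\pi|ATT^\circ|/3$ nats of new information per unit and period. Permanent traits and common shocks contribute nothing to this total.

## 4. Examples

**A coin flip.** Let $U_t=\pm1$. Given $U$, draw $D_t$ and binary potential outcomes independently of each other and across periods, with the following probabilities.

| $U_t$ | $\Pr(D_t=1)$ | $\Pr(Y_t(0)=1)$ | $\Pr(Y_t(1)=1)$ |
|---|---|---|---|
| $+1$ | $3/4$ | $1$ | $2/3$ |
| $-1$ | $1/4$ | $1/3$ | $0$ |

The ATT is $-1/3$. When $U_t$ is a fair sign, $D_t$ and $Y_t$ are independent fair coins. If the $U_t$ are also independent over time, then $h=\log2$, and the data have the same law as a randomized experiment with no effect.

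**Unit-specific cycles.** Keep the same table. Each unit now draws $a_0,\dots,a_d$ independently and uniformly from $[0,1)$. Set $U_t=+1$ if the fractional part of $a_0+a_1t+\dots+a_dt^d$ is below $1/2$, and $U_t=-1$ otherwise. For $d=1$, this is a cycle with its own phase and length.

A nonsingular integer matrix preserves the uniform distribution on the torus. Applied to the time shift and to Vandermonde matrices, this shows that $U$ is stationary and that any $d+1$ of its values are independent. Any $d+1$ periods of data therefore look like the null experiment. For $d\ge1$, all covariances between periods vanish, and they show no factor structure.

Nevertheless, $n$ consecutive signs are determined by the position of $(a_0,\dots,a_d)$ among $O(n^{d+1})$ hyperplanes. There are only polynomially many sign patterns, so $h=0$, and the estimator of Theorem 3 converges to $-1/3$. Taking $d\ge T$ also shows that no estimator is uniformly consistent over all zero-entropy models.

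**Occasional regime changes.** Suppose $U_t$ takes $K$ values and changes with probability $\rho$ per period, at unit-specific dates. Then $h\le\operatorname{Ent}(U_1\mid U_0)\le\rho\log(eK/\rho)$. Corollary 1 bounds the bias without any restriction on how strongly the regimes affect the outcome.

**Smooth factor models with trends.** Let $U\in[0,1]^r$, and let the period effects be arbitrary. Suppose that, given any history, the Kullback–Leibler divergence between the laws of $O_t$ under $u$ and $u'$ is at most $C\|u-u'\|^2$. Comparison with the uniform mixture over a grid of $\lceil\sqrt T\rceil^r$ points gives $I(U;O_1,\dots,O_T)\le r\log\lceil\sqrt T\rceil+Cr$. With strict overlap and a nonvanishing treated share, Theorem 4(a) gives a bias of order at most $r\log T/T$.

## 5. Conclusion

Low rank is one way for a confounder to generate no new unit-specific randomness over time. In stationary panels with treatment reversal and unrestricted dynamics, that weaker property is exactly what identification requires. When it fails for an ergodic confounder, the entropy rate and the law of the data determine the sharp bounds.

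For applied work, the results suggest the following checklist.

- Check that units can leave treatment after any history. If they cannot, these results do not apply.
- Ask how much new unit-specific randomness a plausible confounder receives each period, in addition to asking how many factors it has.
- Compare model-based estimates with estimates that match on increasingly long histories.
- Use Corollary 1 to judge how large an entropy rate would be needed to overturn the conclusion.

---

# Supplementary Information

## A. Lemmas

A missing time index refers to period 1. We write $q=1-p$, $\theta=\mathbb E[DY(0)]$ and $\theta^\circ=\mathbb E[D\mu]$. Since $ATT=(\mathbb E[DY]-\theta)/\pi$, it suffices to study $\theta$. Under Assumptions 2 and 3,
$$\theta=\mathbb E\big[D\,\mathbb E[Y\mid D=0,\mathcal H,U]\big].\tag{A1}$$

**Lemma 1.** *For any jointly stationary $(\xi,U,O)$, we have $I(U;O_1\mid\mathcal H_1)\le h$.*

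*Proof.* First let $O_t$ take $A<\infty$ values, and let $Z_t=z(U_t)$ be finitely valued. By the chain rule and stationarity,
$$n\operatorname{Ent}(O_1\mid\mathcal H_1)\le\operatorname{Ent}(O_{1:n}\mid\xi)\le\operatorname{Ent}(Z_{1-m:n+m}\mid\xi)+m\log A+n\operatorname{Ent}(O_0\mid\xi,O_{-m:-1},Z_{-m:m}).$$
Divide by $n$ and let $n\to\infty$. The first term on the right tends to $\operatorname{Ent}(Z_1\mid\xi,Z_{\le0})\le h$. Now let $m\to\infty$, and then refine $z$ so that it generates $U$. Martingale convergence gives $\operatorname{Ent}(O_1\mid\mathcal H_1)\le h+\operatorname{Ent}(O_1\mid\mathcal H_1,U)$, which is the claim.

In general, let $O^j_t$ be the cell of the $j$th partition that contains $O_t$. For $j\ge k$,
$$I(U;O^k_1\mid\xi,O^j_{\le0})\le I(U;O^j_1\mid\xi,O^j_{\le0})\le h .$$
The left side is a difference of two conditional entropies of the finite variable $O_1^k$, so it converges to $I(U;O^k_1\mid\mathcal H_1)$ as $j\to\infty$. Finally let $k\to\infty$. ∎

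**Lemma 2.** *If $Y(0)\perp\!\!\!\perp D\mid\mathcal H,U$ and $q\ge\eta$, then $|\mathbb E[D(Y(0)-\mu)]|\le\frac{3}{2\eta}I(U;O\mid\mathcal H)$, where $O$ is the current record. Here $\mathcal H$ may be any conditioning variable.*

*Proof.* Work conditionally on $\mathcal H$. Put $x=\Pr(D=0\mid U)/q$ and $\Delta=\mathbb E[Y(0)\mid U]-\mu$. The definition of $\mu$ gives $\mathbb E[x\Delta]=0$. Hence
$$\mathbb E[D(Y(0)-\mu)]=\mathbb E[(1-qx)\Delta]=\mathbb E[(1-x)\Delta].$$
Let $\kappa(U)$ be the Kullback–Leibler divergence of the law of $O$ given $U$ from the law of $O$. It is at least the divergence for $D$, plus $qx$ times the divergence for $Y$ given $D=0$. The Hellinger bound for the first and Pinsker's inequality for the second give
$$\kappa(U)\ge q\{(1-\sqrt x)^2+2x\Delta^2\}.$$
Since $|\Delta|\le1$ and $1+\sqrt x\le|1-\sqrt x|+2\sqrt x$,
$$|(1-x)\Delta|\le(1-\sqrt x)^2+2|1-\sqrt x|\sqrt x\,|\Delta|\le\tfrac32(1-\sqrt x)^2+2x\Delta^2\le\frac{3\kappa(U)}{2q}.$$
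Take expectations. ∎

For a law $\nu$ of a triple $(W,D,(1-D)Y)$, let $m_\nu(W)$ be any $[0,1]$-valued version of $\mathbb E_\nu[Y\mid D=0,W]$, and put $\phi(\nu)=\mathbb E_\nu[Dm_\nu]$. The *odds* under $\nu$ are $\nu(D=1\mid W)/\nu(D=0\mid W)$. We write $\|\cdot\|$ for the $L^1$ distance between laws.

**Lemma 3.** *For any $\nu,\nu'$ and $\Gamma>0$,*
$$|\phi(\nu)-\phi(\nu')|\le(1+\Gamma)\|\nu-\nu'\|+\nu(\text{the odds under }\nu\text{ exceed }\Gamma).$$

*Proof.* Let $s(W)$ be the sign of $m_\nu-m_{\nu'}$. Then
$$\mathbb E_\nu[(1-D)|m_\nu-m_{\nu'}|]=(\mathbb E_\nu-\mathbb E_{\nu'})[(1-D)s(W)(Y-m_{\nu'})]\le\|\nu-\nu'\|.$$
So $\mathbb E_\nu[D|m_\nu-m_{\nu'}|]$ is at most $\Gamma\|\nu-\nu'\|$ plus the probability that the odds exceed $\Gamma$. The remaining term, $(\mathbb E_\nu-\mathbb E_{\nu'})[Dm_{\nu'}]$, is at most $\|\nu-\nu'\|$ in absolute value. ∎

A *coupling* is a law of $(\xi,U,O)$ whose marginals agree with $P$ and $Q$. It is *regular* if Assumption 3 holds in every period, and *$L$-periodic* if it is invariant under a shift by $L$ periods. The *value* of a regular $L$-periodic coupling is
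$$\frac1L\sum_{t=1}^L\mathbb E\big[D_t\,\mathbb E[Y_t\mid D_t=0,\mathcal H_t,U]\big].$$
Let $\Theta$ be the identified set for $\theta$.

**Lemma 4.** *The set $\Theta$ consists of the values of the regular periodic couplings. It is convex, and it does not change when a time-invariant component is added to $U$.*

*Proof.* By (A1), every model gives a regular 1-periodic coupling with value $\theta$. Conversely, take such a coupling. In treated periods, draw $Y_t(0)$ from the law of $Y_t$ given $(D_t=0,\mathcal H_t,U)$, using independent random numbers. If treated outcomes are not in the record, draw them from their $P$-law given $(\xi,O)$. The resulting model satisfies Assumptions 1–3, and its $\theta$ is the value of the coupling.

The other claims follow from one observation. Let $J$ be a constant or periodic process that is jointly stationary with $(\xi,U,O)$. Lemma 1, with $(\xi,U)$ as the shocks and $J$ as the confounder, gives
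$$O_1\perp\!\!\!\perp J\mid\mathcal H_1,U .$$
So regularity and the value are the same whether or not we condition on $J$.

Given an $L$-periodic coupling, shift it by an independent uniform element of $\{0,\dots,L-1\}$, and let $J$ be the phase. This gives a 1-periodic coupling with the same value. Given two 1-periodic couplings, mix them and let $J$ indicate the component. This gives convexity. Taking $J$ to be a time-invariant component of the confounder shows that it can be removed. It can be added by drawing it independently of $O$ given $(\xi,U)$. ∎

The next lemma lets a confounder influence the data without changing their law.

**Lemma 5.** *Let $Z_t=z(U_t)$. For $u=1,\dots,M$, let $F_u\ge0$ be a function of $(\xi,O_{\le L})$ and $G_u\ge0$ a function of $(\xi,Z_{\le L})$. Suppose that*
$$\mathbb E_P[F_u\mid\mathcal H_1]=1,\qquad \sum_uF_u=M,\qquad\sum_uG_u<1,$$
*and that $\mathbb E_Q[G_u\mid\xi,Z_{\le0}]$ does not depend on $u$. Then there is a regular $L$-periodic coupling under which:*

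(i) *the law of $O_{1:L}$ given $(\mathcal H_1,U)$ has density $f=1+\sum_uG_u(F_u-1)$ with respect to its $P$-law given $\mathcal H_1$;*

(ii) *$\mathbb E[G_u\mid\mathcal H_1]$ does not depend on $u$.*

*Proof.* For $j\ge1$, define a law $\lambda_j$ as follows. Draw $(\xi,U)$ from $Q$. Draw $O_{\le-jL}$ from $P$ given $\xi$, independently of $U$. Draw each later block of $L$ records from its $P$-law given the history, reweighted by the corresponding shift of $f$.

We claim that for all $n\ge-j$, the pair $(\xi,O_{\le nL})$ has its $P$-law, and $O_{\le nL}\perp\!\!\!\perp U\mid\xi,Z_{\le nL}$. Both statements hold at $n=-j$. Suppose they hold at $n$. The density for the next block involves $U$ only through $Z_{\le(n+1)L}$, which gives the second statement at $n+1$. By the second statement at $n$, the shifted $G_u$ all have the same conditional mean given $(\xi,O_{\le nL})$. Since $\sum_u(F_u-1)=0$, the density averages to one over $U$. This gives the first statement at $n+1$.

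Each $\lambda_j$ is thus a coupling that satisfies (i) and (ii), and a shift by $L$ maps $\lambda_j$ to $\lambda_{j+1}$. The couplings form a weakly compact set because their marginals are fixed. Let $\lambda$ be a weak limit point of $n^{-1}\sum_{j\le n}\lambda_j$. It is an $L$-periodic coupling.

For bounded measurable $a(\xi,O)$ and $g(\xi,U)$, the expectation $\mathbb E[ag]$ is weakly continuous on the set of couplings. To see this, approximate $a$ in $L^1(P)$ and $g$ in $L^1(Q)$ by continuous functions with the same bounds. The approximation error is uniform over couplings.

Property (i) says that for all bounded $a(\xi,O_{\le L})$ and $g(\xi,U)$,
$$\mathbb E[ag]=\mathbb E\big[\mathbb E_P[a\mid\mathcal H_1]\,g\big]+\sum_u\mathbb E\big[\mathbb E_P[a(F_u-1)\mid\mathcal H_1]\,gG_u\big].$$
Property (ii) says that $\mathbb E[a(\mathcal H_1)G_u]$ does not depend on $u$. Every integrand here is a bounded product of the form above, so both properties pass to $\lambda$. Finally, $f>0$ and $p_t<1$, so $\lambda$ is regular. ∎

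## B. Proofs of the Identification Results

We use one calculation twice. For $s=\pm1$, let
$$\psi=(D-p)+s(1-D)(Y-\mu).$$
Then $|\psi|\le2$, $\mathbb E[\psi\mid\mathcal H]=0$ and $\mathbb E[\psi^2\mid\mathcal H]=pq+q\sigma^2\le\frac12$.

Suppose that conditioning on a confounder multiplies the law of $O_1$ given $\mathcal H$ by $1+a\psi$, where $|a|\le\frac12$ and $\mathbb E[a\mid\mathcal H]=0$. The treatment probability becomes $p(1+aq)$, and the untreated mean becomes $\mu+sa\sigma^2/(1-ap)$. Since $1+aq=(1-ap)+a$, equation (A1) gives
$$\theta-\theta^\circ=s\,\mathbb E\Big[\frac{p\sigma^2a^2}{1-ap}\Big].\tag{A2}$$

### B.1 Proof of Theorem 1

(a) By Lemma 1, the law of $O_1$ given $(\mathcal H,U)$ does not depend on $U$. By Assumptions 2 and 3, the law of $(D,Y(0))$ given $(\mathcal H,U)$ is the product of the law of $D$ and the law of $Y$ given $D=0$. Both factors are determined by the conditional law of $O_1$. The product therefore depends on $\mathcal H$ only, and it is also the law of $(D,Y(0))$ given $\mathcal H$. This proves the conditional independence, and $\theta=\theta^\circ$ follows.

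(b) Since $h>0$, there are a finitely valued $Z_t=z(U_t)$ and a value $z_*$ for which
$$v=\mathbf 1\{Z_1=z_*\}-\Pr(Z_1=z_*\mid\xi,Z_{\le0})$$
is not almost surely zero. Its positive and negative parts $v^+$ and $v^-$ have the same conditional mean given $(\xi,Z_{\le0})$.

Apply Lemma 5 with $L=1$, $M=2$, $G_\pm=v^\pm/2$ and $F_\pm=1\pm\psi/2$. The density is $1+a\psi$ with $a=v/4$, and property (ii) gives $\mathbb E[a\mid\mathcal H]=0$. Because $p\sigma^2>0$ almost surely, (A2) is nonzero and has the sign of $s$. By Lemma 4, the values for both signs belong to $\Theta$. ∎

### B.2 Proof of Theorem 2

Write $\theta(V)=\mathbb E[D\,\mathbb E[Y\mid D=0,\mathcal H,V]]$. By Lemma 4, $\Theta$ is an interval. We show that it has the same closure as $\{\theta(V):V\text{ is }h\text{-admissible}\}$.

We use the fact that $\mathcal I\subset\sigma(\mathcal H_1)$ up to null sets. It follows by approximating an invariant event with events that depend on finitely many periods and shifting these into the past.

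**Step 1: Every model is approximated by admissible variables.** Take any model and any $B\in\mathcal I$ of positive probability. Conditional on $B$, the model is still stationary. The law of $(\xi,U)$ given $B$ is invariant and absolutely continuous with respect to the ergodic law $Q$, so it equals $Q$. By Lemma 1, $I(U;O_1\mid\mathcal H_1)\le h$ conditional on $B$.

Let $V_n$ be finitely valued functions of the path $U$ whose $\sigma$-fields increase to $\sigma(U)$. Since $B\in\sigma(\mathcal H_1)$, the last inequality gives $\mathbb E[i_{V_n}\mid B]\le h$. As $B$ was arbitrary and Assumption 3 holds, each $V_n$ is admissible. Martingale convergence and (A1) give $\theta(V_n)\to\theta$.

**Step 2: Preparing the converse.** Let $V$ be admissible. If $h=0$, then $\theta(V)=\theta^\circ\in\Theta$. So let $h>0$.

Replace $V$ by a blank symbol with small independent probability $\epsilon_0$. This multiplies $i_V$ by $1-\epsilon_0$ and changes $\theta(V)$ by at most $\epsilon_0$. Also, $i_V$ is bounded because $V$ is finitely valued. We may therefore assume that $\mathbb E[i_V\mid\mathcal I]\le\iota$ for a constant $\iota<h$. Choose a finitely valued $Z_t=z(U_t)$ and constants $\rho',\rho$ with
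$$\iota<\rho'<\rho<h_Z:=\operatorname{Ent}(Z_1\mid\xi,Z_{\le0}).$$
For a block length $L$, put $M=\lceil e^{L\rho}\rceil$.

Let $g(\mathcal H,r)$, $r\in(0,1)$, be the conditional quantile function of $V$ given $\mathcal H$. Let $\ell(r,\mathcal H,\cdot)$ be the density of the law of $O_1$ given $(\mathcal H,V=g(\mathcal H,r))$ with respect to its law given $\mathcal H$. Then
$$\mathbb E[\ell(r,\mathcal H,O_1)\mid\mathcal H]=1,\qquad\int_0^1\ell\,dr=1,\qquad \mathbb E\Big[\int_0^1\ell\log\ell\,dr\,\Big|\,\mathcal H\Big]=i_V .$$

**Step 3: A random code.** Draw a *codebook* of independent uniform variables $R_{u,t}$, for $u\le M$ and $1\le t\le L$, independently of the data. Define
$$\Lambda_u=\prod_{t=1}^L\ell(R_{u,t},\mathcal H_t,O_t),\qquad\bar\Lambda=\frac1M\sum_u\Lambda_u .$$
For a fixed codebook, each $\Lambda_u$ is a density for $O_{1:L}$ given $\mathcal H_1$. Given $(\xi,O)$, the $\Lambda_u$ are i.i.d. with mean one.

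Let $P^*$ be the joint law of data and codebook reweighted by $\Lambda_1$. Under $P^*$, the process $(\xi,O)$ still has law $P$, and the $R_{1,t}$ are conditionally independent with densities $\ell(\cdot,\mathcal H_t,O_t)$.

Split each term of $\log\Lambda_1$ into its conditional mean given $(\xi,O)$ and a remainder. By the ergodic theorem, the average of the conditional means tends to $\mathbb E[i_V\mid\mathcal I]\le\iota$. The remainders are identically distributed, integrable martingale differences, so their average tends to zero in $L^1$. Hence $P^*(\Lambda_1>e^{L\rho'})\to0$.

Truncate each $\Lambda_u$ at $e^{L\rho'}$, and bound the conditional variance of the truncated average. This gives
$$\mathbb E|\bar\Lambda-1|\le2P^*(\Lambda_1>e^{L\rho'})+\sqrt{e^{L\rho'}/M}\ \longrightarrow\ 0 .\tag{A3}$$

**Step 4: Making the mixture exact.** Fix the codebook, and put
$$\Lambda_u'=\frac{\Lambda_u}{\max(1,\bar\Lambda)},\qquad c_u=1-\mathbb E[\Lambda_u'\mid\mathcal H_1]\ge0,\qquad\bar c=\frac1M\sum_uc_u=\mathbb E[(1-\bar\Lambda)^+\mid\mathcal H_1].$$
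Define
$$F_u=\Lambda_u'+\frac{c_u}{\bar c}(1-\bar\Lambda)^+,$$
with $0/0=0$. Then $\mathbb E[F_u\mid\mathcal H_1]=1$ and $\sum_uF_u=M$. Both $F_u-\Lambda'_u$ and $\Lambda_u-\Lambda_u'$ are nonnegative with conditional mean $c_u$. Therefore
$$\frac1M\sum_u\mathbb E|F_u-\Lambda_u|\le2\,\mathbb E\bar c=\mathbb E|\bar\Lambda-1| .\tag{A4}$$

**Step 5: Letting the confounder choose the codeword.** Fix $0<\epsilon<1/3$. Let $w$ be the conditional law of $Z_{1:L}$ given $(\xi,Z_{\le0})$. Since $Q$ is ergodic,
$$-\frac1L\log w(Z_{1:L})=-\frac1L\sum_{t=1}^L\log Q(Z_t\mid\xi,Z_{<t})\ \longrightarrow\ h_Z>\rho$$
almost surely. Call a string *light* if its $w$-mass is at most $\epsilon/M$. Let $E$ be the event that the light strings have total mass at least $1-\epsilon$. This event is determined by $(\xi,Z_{\le0})$, and $Q(E)\to1$ by Markov's inequality.

On $E$, go through the light strings in lexicographic order and fill $M$ disjoint bins, closing each as soon as its mass reaches $(1-2\epsilon)/M$. A closed bin has mass at most $(1-\epsilon)/M$, so there are enough strings. Put
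$$G_u=\mathbf 1_E\,\mathbf 1\{Z_{1:L}\in\text{bin }u\}\,\frac{1-3\epsilon}{M\,w(\text{bin }u)} .$$
At most one $G_u$ is nonzero, and it lies in $[1-3\epsilon,1)$. Moreover, $\mathbb E[G_u\mid\xi,Z_{\le0}]=\mathbf 1_E(1-3\epsilon)/M$ for every $u$. Lemma 5 now gives a regular $L$-periodic coupling $\lambda$ with block density $f$.

**Step 6: The value of the coupling.** For any block density $f'$, let
$$\Phi(f')=\frac1L\sum_{t=1}^L\phi(\nu_t)\in[0,1],$$
where $\nu_t$ is the law of $(O_{1:t-1},D_t,(1-D_t)Y_t)$ under $f'$, given $\mathcal H_1$. The value of $\lambda$ is $\mathbb E_\lambda\Phi(f)$. Let $o_u$ be the probability under $\Lambda_u$, given $\mathcal H_1$ and averaged over $t$, that the period-$t$ odds exceed $\Gamma$.

When $G_u>0$, we have $f-F_u=(1-G_u)(1-F_u)$, whose conditional $L^1$ norm is at most $6\epsilon$. Lemma 3 then gives $|\Phi(f)-\Phi(\Lambda_u)|\le e_u$, where
$$e_u=(1+\Gamma)\big(6\epsilon+\mathbb E[\,|F_u-\Lambda_u|\mid\mathcal H_1]\big)+o_u .$$
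Both $e_u$ and $\Phi(\Lambda_u)$ are functions of $\mathcal H_1$.

By property (ii), $\mathbb E_\lambda[G_u\mid\mathcal H_1]=\beta/M$ for some $\beta\le1$, and
$$\mathbb E[1-\beta]=\mathbb E\Big[1-\sum_uG_u\Big]\le3\epsilon+Q(E^c).$$
Writing $\Phi(f)=\sum_uG_u\Phi(f)+(1-\sum_uG_u)\Phi(f)$, we obtain
$$\Big|\mathbb E_\lambda\Phi(f)-\frac1M\sum_u\mathbb E\,\Phi(\Lambda_u)\Big|\le6\epsilon+2Q(E^c)+\frac1M\sum_u\mathbb E\,e_u .\tag{A5}$$

Now average over the codebook. Under $\Lambda_u$, the law of $O_t$ given $\mathcal H_t$ is the one attached to $V=g(\mathcal H_t,R_{u,t})$. The earlier factors of $\Lambda_u$ average to one and do not involve $R_{u,t}$. Hence $\mathbb E\,\Phi(\Lambda_u)$ averages to exactly $\theta(V)$. Likewise, $\mathbb E\,o_u$ averages to the probability that the odds given $(\mathcal H,V)$ exceed $\Gamma$, and these odds are almost surely finite.

By (A3) and (A4), the average of the right side of (A5) tends to zero as $L\to\infty$, then $\epsilon\to0$, then $\Gamma\to\infty$. So for any $\delta>0$, some codebook gives a value of at least $\theta(V)-\delta$, and some codebook gives a value of at most $\theta(V)+\delta$. By Lemma 4, both values lie in the convex set $\Theta$. Thus $\theta(V)$ is in the closure of $\Theta$. ∎

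### B.3 Proof of Corollary 1

The upper bound follows from Lemmas 1 and 2.

For the lower bound, put $\gamma=\min(1,8h)$. Independently of $\mathcal H$, let $V$ equal $\frac12$ and $-\frac12$ with probability $\gamma/2$ each, and $0$ otherwise. Given $(\mathcal H,V)$, draw $O_1$ with density $1+V\psi$. This leaves the law of $O_1$ given $\mathcal H$ unchanged.

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $i_V\le\gamma/8\le h$. The probability of being untreated is $q(1-Vp)>0$. Hence $V$ is admissible. By (A2),
$$s(\theta(V)-\theta^\circ)=\gamma\,\mathbb E\Big[\frac{p\sigma^2}{4-p^2}\Big]\ge\frac\gamma4\,\mathbb E[p\sigma^2].$$
Divide by $\pi$ and apply Theorem 2 for both signs $s$. ∎

## C. Proofs of the Estimation Results

### C.1 Proof of Theorem 3

Let $W_t$ be the coarsened history, and round untreated outcomes down to multiples of $1/k$. The triple consisting of $W_t$, $D_t$ and the rounded value of $(1-D_t)Y_t$ takes at most $(k+2)A_k^k$ values. Let $\nu_t$ be its law given $\xi$, and let $\hat\nu_t$ be its empirical law across units. By the Cauchy–Schwarz inequality,
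$$\mathbb E\|\hat\nu_t-\nu_t\|\le\sqrt{(k+2)A_k^k/N}.$$

Define $p^k_t$ and $\mu^k_t$ like $p_t$ and $\mu_t$, with $(\xi,W_t)$ in place of $\mathcal H_t$. The average $N^{-1}\sum_iD_{it}\hat Y_{it}(0)$ is within $1/k$ of $\phi(\hat\nu_t)$. Similarly, $\mathbb E[D_t\mu_t^k\mid\xi]$ is within $1/k$ of $\phi(\nu_t)$. By Lemma 3,
$$\mathbb E\Big|\frac1N\sum_iD_{it}\hat Y_{it}(0)-\mathbb E[D_t\mu_t\mid\xi]\Big|\le\frac2k+(1+\Gamma)\sqrt{\frac{(k+2)A_k^k}{N}}+\Pr\Big(\frac{p_t^k}{1-p_t^k}>\Gamma\Big)+\mathbb E|\mu_t^k-\mu_t| .$$

By stationarity, the right side does not depend on $t$. By martingale convergence, $p_t^k\to p_t<1$ and $\mu_t^k\to\mu_t$ almost surely. Letting $\Gamma\to\infty$ after the other limits shows that the left side tends to zero uniformly in $t$.

Since $\xi$ is ergodic, the average of $\mathbb E[D_t\mu_t\mid\xi]$ over $k<t\le T$ converges to $\theta^\circ$ in $L^1$. By conditional independence of units and the same ergodic theorem, the averages of $D_{it}Y_{it}$ and $D_{it}$ converge in probability to $\mathbb E[DY]$ and $\pi$. Taking the ratio proves the theorem. ∎

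### C.2 Proof of Theorem 4

(a) Apply Lemma 2 in each period and use the chain rule, $\sum_tI(U;O_t\mid\mathcal H_t)=I(U;O_1,\dots,O_T)$.

(b) Write $m=\min(T,\log N)$.

*Upper bound.* Let $k=\min(T,\lfloor\log_{16}N\rfloor)$, so that $k\ge m/6$ and $4^k\le\sqrt N$. Split the periods into at most $2T/k$ consecutive blocks of length at most $k$. Impute by matching on all records since the start of the current block, and set
$$\hat\tau=\frac1{NT}\sum_{i,t}D_{it}\big(Y_{it}-\hat Y_{it}(0)\big).$$
The first period of a block contributes a bias of at most one. By Lemma 2 with $\eta=1/4$ and the chain rule, the other periods of the block contribute at most $6b$ in total.

By Lemma 3 with $\Gamma=3$, the expected sampling error of the imputed average is at most $4\sqrt{4^k/N}\le4N^{-1/4}$ in each period. That of the average of $D_{it}Y_{it}$ is at most $N^{-1/2}$. Hence
$$\mathbb E|\hat\tau-\tau|\le\frac{2(1+6b)}{k}+5N^{-1/4}\lesssim\frac bm .$$

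*Lower bound.* In the null model, all treatments and potential outcomes are independent fair coins, and $\tau=0$. Put $\epsilon=b/(10m)$. In the alternatives, a unit follows the null model with probability $1-\epsilon$. Otherwise it draws a vector of $T$ signs and follows the table in Section 4. Whatever the law of the signs, $\tau\le-\epsilon/12$, and the overlap and ignorability conditions of $\mathcal C_b$ hold.

If $T\le\log N$, draw the signs uniformly. Then $\operatorname{Ent}(U)\le\log2+\epsilon T\log2\le b$, and the data have exactly the null law.

If $T>\log N$, draw the vector uniformly from a fixed list of $N^2$ sign vectors. Then $\operatorname{Ent}(U)\le\log2+2\epsilon\log N\le b$. Place a prior on the list under which its entries are independent and uniform. Given that no two units select the same position in the list, the data have the null law. A collision has probability at most $1/2$.

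In both cases, the null law is within total variation distance $1/2$ of a mixture of alternatives. Le Cam's two-point argument gives a maximal risk of at least $\frac12\cdot\frac{\epsilon}{12}\cdot\frac12=b/(480m)$. ∎
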